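\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Approximate Maximization of Complete Convex Preferences by Polynomially Many Comparisons, without Transitivity or Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A preference has a utility function only if it is both complete and transitive. We show that efficient maximization requires less. Consider a complete preference, convex in the semi-strict sense of Debreu, on the $\varepsilon$-neighbourhood of a known compact convex set $X\subset\R^n$ of diameter at most one. We find an $\varepsilon$-maximal element of $X$ with an expected number $O(n^3\log^3(2n/\varepsilon))$ of pairwise comparisons. Neither transitivity nor continuity is assumed. Here $x$ is $\varepsilon$-maximal if no $\varepsilon$-ball centred in $X$ is strictly preferred to the whole $\varepsilon$-ball around $x$. For monotone convex preferences, transitivity can replace completeness. When both axioms are dropped, exponentially many comparisons in $\log(1/\varepsilon)$ are necessary, even for acyclic monotone convex preferences on $\R^3$ with open graph. As an application, we compute approximate competitive equilibria from polynomially many comparisons in economies with proportional endowments and complete, convex, monotone, homothetic preferences, which may have cycles.
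\end{abstract}

\section{Introduction}
The preference of a player records which of two options he would rather have. A numerical representation of this information requires completeness and transitivity \cite{debreu}. The existence of a best option requires neither. Sonnenschein \cite{sonn} and Shafer \cite{shafer74} developed demand theory for complete convex preferences with cycles. Shafer-Sonnenschein \cite{ss} obtained equilibria of generalized games whose preferences are non-ordered, that is, possibly incomplete as well as non-transitive.

Variational inequalities offer a way to work with such preferences directly. In Milasi-Scopelliti \cite{milasi} and Bueno-Cotrina-Garc\'ia \cite{bcg}, the gradient of a utility is replaced by the normal cone to the set of better options. Sultana-Valecha \cite{sv}, whose paper is our starting point, used this operator for generalized Nash games with non-ordered preferences and for economies under uncertainty. Their results concern existence. They lead to the question whether the reformulation can also \emph{find} a solution efficiently, when one can only ask a player to compare options. The question is already non-trivial for one player. The normal operator is not observable and may be discontinuous. Moreover, in the presence of cycles there need not be a best option among those examined so far.

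The efficient methods known to us use additional structure. Bertsimas-Vempala \cite{bv} optimize quasi-convex functions through their nested level sets. Karabag-Neary-Topcu \cite{knt} and Zhang-Li \cite{zl} recover gradient directions of smooth functions from comparisons. Scheinberg-Xiong \cite{sx} work with the level sets of a preference under a regularity assumption. The descent method of \cite{bcg} converges under hypotheses which imply transitivity. Pairwise feedback in games is studied in \cite{barakat,kb}. On the variational side, Anagnostides-Farina-Sandholm-Zhang \cite{afsz} solve variational inequalities in polynomial time under the Minty condition, provided that the operator is Lipschitz continuous and can be evaluated. We know of no earlier bound, polynomial in the dimension $n$ and in $\log(1/\varepsilon)$, for general non-transitive convex preferences.

In this work, we determine which of the two order axioms are needed for such a bound. Convexity is understood in the semi-strict sense (Definition \ref{def:pref}), the feasible set has diameter at most one, and accuracy is measured in the space of options (Definition \ref{def:eps}). Options outside the feasible set may be compared. Writing $\ell=\log(2n/\varepsilon)$, we obtain the following numbers of comparisons for randomized algorithms.
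\begin{center}
\begin{tabular}{lll}
\hline
Convex preference which is & Comparisons & \\
\hline
complete & $O(n^3\ell^3)$ & Theorem \ref{main}\\
transitive and monotone & $O(n^2\ell^2)$ & Theorem \ref{transitive}\\
acyclic and monotone, with open graph, $n=3$ & $\Omega(\varepsilon^{-1/14})$ & Theorem \ref{lower}\\
\hline
\end{tabular}
\end{center}
Thus, for monotone convex preferences, either axiom is enough, but they cannot both be dropped.

The first line is the main result, and it rests on two observations. First, completeness can take the place of differentiability: at a random point of a fine lattice, comparisons with nearby points behave exactly as for a linear order. Second, under the Minty condition, an inner cutting plane search can take the place of Lipschitz continuity. Finally, we apply these tools to jointly convex games with one-way inter-dependence, and to economies under uncertainty with proportional endowments and homothetic non-transitive preferences.

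\section{Preliminaries}
We denote the closed Euclidean ball by $B(x,r)$ and the vector $(1,\dots,1)$ by $\one$. We write $y\gg x$ if $y_j>x_j$ for all $j$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

A \emph{preference} is a reflexive relation $\succeq$ on a convex set $D\subseteq\R^n$. We write $y\succ x$ if $y\succeq x$ holds and $x\succeq y$ fails, and we put
$$U(x)=\{y\in D\,|\,y\succeq x\},\qquad P(x)=\{y\in D\,|\,y\succ x\}.$$

\begin{definition}\label{def:pref}
The preference $\succeq$ is called,
\begin{itemize}
\item[(a)] convex if for $y,y'\in U(x)$ and $t\in(0,1)$ the point $ty+(1-t)y'$ lies in $U(x)$, and lies in $P(x)$ whenever $y\in P(x)$;
\item[(b)] complete if $x\succeq y$ or $y\succeq x$ for all $x,y\in D$;
\item[(c)] transitive if $z\succeq y\succeq x$ implies $z\succeq x$;
\item[(d)] acyclic if there is no cycle $x_1\succ x_2\succ\cdots\succ x_k\succ x_1$;
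\item[(e)] monotone if $x\in D$ and $y\gg x$ imply $y\in P(x)$.
\end{itemize}
\end{definition}

For a preference given by a utility, (a) is semi-strict quasi-concavity, as in \cite{debreu}. Further, suppose $\Phi(y,x)=-\Phi(x,y)$ and $\Phi$ is concave in its first argument. Then the relation $y\succeq x\Leftrightarrow\Phi(y,x)\ge0$ is complete and convex, and it usually has cycles. An incomplete preference cannot in general be completed by declaring incomparable options indifferent, since this may destroy the convexity of $U(x)$.

A \emph{comparison} is a question ``is $y\succeq x$?''. The answer is negative if $x$ or $y$ lies outside $D$. An algorithm knows the feasible set $X$, and it learns about $\succeq$ only through adaptively chosen comparisons.

\begin{definition}\label{def:eps}
Suppose $0<\varepsilon\le1$ and $X+B(0,\varepsilon)\subseteq D$. A point $x\in X$ is $\varepsilon$-maximal in $X$ if there is no $y\in X$ such that
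$$y'\succ x'\quad\text{for all }y'\in B(y,\varepsilon)\text{ and all }x'\in B(x,\varepsilon).$$
\end{definition}

The ball around $x$ cannot be dispensed with. For an unknown $c\in\R^2$, consider the rock-paper-scissors preference given by $\Phi(y,x)=\det(x-c,y-c)$. Every $x\ne c$ is beaten by a whole open half-plane, and a bounded number of comparisons cannot identify $c$ exactly. The next result relates Definition \ref{def:eps} to the usual notions of solution.

\begin{proposition}\label{meaning}
Suppose $X$ is compact.
\begin{itemize}
\item[(a)] Let $\succ$ have open graph, let $x_k$ be $\varepsilon_k$-maximal, and let $\varepsilon_k\to0$. Then every cluster point $x$ of $(x_k)$ satisfies $P(x)\cap X=\emptyset$.
\item[(b)] Let $P(x)=\{y\in D\,|\,\Phi(y,x)>0\}$, where $\Phi$ is $L$-Lipschitz in each argument. Then every $\varepsilon$-maximal $x$ satisfies $\Phi(y,x)\le2L\varepsilon$ for all $y\in X$.
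\end{itemize}
\end{proposition}
\begin{proof}
(a) If $y\in P(x)\cap X$, then the graph of $\succ$ contains $B(y,\varepsilon_k)\times B(x_k,\varepsilon_k)$ for infinitely many $k$. (b) If $\Phi(y,x)>2L\varepsilon$, then $\Phi>0$ on $B(y,\varepsilon)\times B(x,\varepsilon)$. Both conclusions contradict Definition \ref{def:eps}.
\end{proof}

As in \cite{bcg,milasi,sv}, we use the normal cone
$$\mathcal N_P(x)=\{g\in\R^n\,|\,\ip{g}{y-x}\le0\text{ for all }y\in P(x)\}.$$
The operator $T(x)$ in these papers is the convex hull of the unit vectors in $\mathcal N_P(x)$. For any multi-valued map $T$, the problem $VI(T,X)$ asks for $x\in X$ and $g\in T(x)$ with $\ip{g}{y-x}\ge0$ for all $y\in X$. A \emph{Minty point} is a point $x^*\in X$ with $\ip{g}{x^*-z}\le0$ for all $z\in X$ and $g\in T(z)$.

\begin{proposition}\label{basic}
Suppose $\succeq$ is convex.
\begin{itemize}
\item[(a)] If $P(z)\ne\emptyset$, then $\mathcal N_P(z)$ contains a unit vector, and $\ip{g}{y-z}\le0$ for all $g\in\mathcal N_P(z)$ and $y\in U(z)$. Moreover, $\operatorname{int}U(z)\subseteq P(z)$.
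\item[(b)] If $\succeq$ is complete, then every non-empty compact convex $Y\subseteq D$ contains a point $x^\circ$ such that $\ip{g}{x^\circ-z}\le0$ whenever $z\in Y$, $P(z)\neq\emptyset$ and $g\in\mathcal N_P(z)$.
\end{itemize}
\end{proposition}
\begin{proof}
\begin{itemize}
\item[(a)] The convex set $P(z)$ does not contain $z$, so separation gives a unit normal. Fix $y\in P(z)$. The open segment from $y$ to any point of $U(z)$ lies in $P(z)$. Hence $U(z)\subseteq\operatorname{cl}P(z)$, which gives the inequality. Every interior point of $U(z)$ other than $y$ lies on such a segment.
\item[(b)] Let $x$ be a convex combination of $z_1,\dots,z_k\in Y$. If $x$ belonged to no $U(z_j)$, then completeness would give $z_j\in P(x)$ for all $j$, and hence $x\in P(x)$. So the compact sets $Y\cap\operatorname{cl}U(z)$, $z\in Y$, form a KKM family. By Ky Fan's lemma \cite{fan} they have a common point $x^\circ$. Now apply (a).\qedhere
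\end{itemize}
\end{proof}

We shall repeatedly use the method of centres of gravity, in the following form. Let $X\subset\R^n$ be non-empty, compact and convex, and let $0<\alpha<1$. An \emph{$\alpha$-run on $X$} starts from $S_1=X$. At step $k$ it takes the centroid $c_k$ of $S_k$, relative to the affine hull of $X$. It then receives a vector $g_k$ and puts
$$S_{k+1}=\{y\in S_k\,|\,\ip{g_k}{y-c_k}\le0\}.$$
The run ends after $\lfloor3n\log(1/\alpha)\rfloor+1$ steps, or earlier if some $g_k$ is orthogonal to $X-X$.

\begin{proposition}\label{run}
At the end of an $\alpha$-run, for every $y\in X$ there are a step $k$ and a point $y'\in X$ such that $\norm{y'-y}\le\alpha\operatorname{diam}X$ and $\ip{g_k}{y'-c_k}\ge0$.
\end{proposition}
\begin{proof}
If some $g_k$ is orthogonal to $X-X$, take $y'=y$. Otherwise each step keeps at most the fraction $1-1/e<e^{-1/3}$ of the volume, by Gr\"unbaum's theorem \cite{grunbaum}. The last set then has smaller volume than $y+\alpha(X-y)\subseteq X$. Hence some point $y'$ of the latter set was removed.
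\end{proof}

\begin{remark}\label{time}
Suppose $X$ is given by a separation oracle, lies in a known unit ball and contains a ball of known radius $r$. Then one can replace centroids by the ellipsoid method \cite{gls}, cutting with the oracle whenever the centre lies outside $X$. The same volume argument proves Proposition \ref{run} after $O(n^2\log(2/(\alpha r)))$ steps. With this replacement, the algorithms in Theorems \ref{main} and \ref{transitive} use a number of comparisons, oracle calls and arithmetic operations whose expectation is polynomial in $n$ and $\log(2/(\varepsilon r))$.
\end{remark}

\section{Maximization of Complete Non-transitive Preferences}
We first make the normal operator observable. Then we solve the associated variational inequality.

\subsection{Normal Vectors and Comparisons}
At a given point $z$, the set $U(z)$ may be a very thin cone, and then comparisons reveal almost nothing about it. The following lemma rests on the fact that, for a complete preference, such points are rare.

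\begin{lemma}\label{normal}
Suppose $\succeq$ is complete and convex, $0<\tau\le1/2$ and $B(w,\tau)\subseteq D$. There is a randomized procedure which makes $O(n\log(2n/\tau))$ comparisons in expectation, all within $B(w,\tau)$, and which,
\begin{itemize}
\item[(a)] returns a point $z\in B(w,\tau)$ and correctly decides whether $P(z)=\emptyset$;
\item[(b)] if $P(z)\ne\emptyset$, returns a unit vector $\hat g$ with $\norm{\hat g-g}\le\tau$ for every unit vector $g\in\mathcal N_P(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put
$$K=\lceil2\sqrt n/\tau\rceil\ge4,\qquad M=2nK(2K+1)^n,\qquad\lambda=\frac{\tau}{n(M+K)},$$
and let $V=\{-K,\dots,K\}^n\setminus\{0\}$. Draw $\xi$ uniformly from $Q=\{1,\dots,M\}^n$ and set $z=w+\lambda\xi$. The points $z$ and $z\pm\lambda v$, $v\in V$, lie in $B(w,\tau)$. Call $z$ a \emph{$v$-peak} if neither $z+\lambda v\succeq z$ nor $z-\lambda v\succeq z$.

We claim that $z$ and $z'=z+k\lambda v$, with $k$ a positive integer, cannot both be $v$-peaks. If $z'\succeq z$, then $z+\lambda v\in[z,z']\subseteq U(z)$. If $z\succeq z'$, then $z'-\lambda v\in[z,z']\subseteq U(z')$. By completeness one of these cases occurs, and the claim follows.

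Divide $Q$ into classes modulo $\mathbb Zv$. Each class contains a point $\xi$ with $\xi-v\notin Q$, and there are at most $nKM^{n-1}$ such points. Each class gives at most one $v$-peak. Hence $z$ is a $v$-peak with probability at most $nK/M$. Consequently, with probability at least $1/2$, it is not a $v$-peak for any $v\in V$.

To \emph{test} $v\in V$ means to ask whether $z+\lambda v\succeq z$ and whether $z-\lambda v\succeq z$. If both answers are negative, we discard $z$ and start again with a new $\xi$. The expected number of attempts is at most two, even though the tested vectors are chosen adaptively. If the first answer is positive, we record ``$\ip{g}{v}\le0$''. If only the second is positive, we record ``$\ip{g}{v}\ge0$''. When $P(z)\ne\emptyset$, every recorded inequality is true for every $g\in\mathcal N_P(z)$, by Proposition \ref{basic}(a).

One attempt consists of four steps, which are driven by the recorded inequalities alone. To describe their effect, suppose $P(z)\neq\emptyset$ and fix a unit vector $g\in\mathcal N_P(z)$. Let $e_1,\dots,e_n$ be the standard basis.
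\begin{enumerate}
\item Test each $e_j$. This gives signs $s_j=\pm1$ with $s_jg_j=|g_j|$.
\item Test $n-1$ vectors of the form $s_je_j-s_ke_k$ to find an index $i$ with $|g_i|=\max_j|g_j|$.
\item For each $j\ne i$, perform a bisection over $a\in\{0,\dots,K\}$ by testing $Ks_je_j-as_ie_i$. This determines $|g_j|/|g_i|$ up to $1/K$. We obtain $q\neq0$ with $\norm{q-g/|g_i|}\le\sqrt n/K$. Since $g/|g_i|$ has norm at least one, $\hat g=q/\norm q$ satisfies $\norm{\hat g-g}\le2\sqrt n/K\le\tau$.
\item Put $v_0=-2s_ie_i$ and test the $2n$ vectors $v=v_0\pm e_j$. Each satisfies $\ip{g}{v}<0$. So if no restart occurs, all the points $z+\lambda v$ lie in $U(z)$. Hence $z+\lambda v_0\in\operatorname{int}U(z)\subseteq P(z)$.
\end{enumerate}
Finally, two comparisons decide whether $z+\lambda v_0\succ z$. This holds if $P(z)\ne\emptyset$, by the fourth step, and it fails if $P(z)=\emptyset$. Each attempt uses $O(n\log K)$ comparisons.
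\end{proof}

\begin{remark}
The first three steps follow the scheme of \cite{zl} for smooth functions. Random perturbation is used in \cite{lsv} to avoid the kinks of a convex function. In Lemma \ref{normal} there is no function, and the count of peaks takes the place of the analytic estimates in these papers. Not even measurability of $\succeq$ is needed.
\end{remark}

\subsection{Variational Inequalities with Discontinuous Operators}
Every value of the operator gives a half-space which contains the Minty point. However, its boundary may pass through that point, as it always does in the rock-paper-scissors example. Hence a small remaining volume certifies nothing, and one needs cuts with a definite margin. In \cite{afsz} such cuts come from an extragradient step \cite{korp}, whose analysis uses Lipschitz continuity. We search for the direction of this step by a second cutting plane method. If the search fails, its record certifies that the current point is a solution.

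\begin{theorem}\label{VI}
Let $X\subset\R^n$ be non-empty, compact and convex with $\operatorname{diam}X\le R$. Let $R,G>0$ and $0<\eta\le1/2$. Suppose an oracle answers each query $w\in X$ with a vector $g$ such that
\begin{equation}\label{minty}
\norm g\le G\quad\text{and}\quad\ip{g}{x^*-w}\le\eta^2GR/4,
\end{equation}
where $x^*\in X$ is fixed and unknown. Then $O(n^2\log^2(1/\eta))$ queries suffice to find $x\in X$ and a list of queries $w_k\in B(x,\eta R)$ whose answers $g_k$ satisfy
\begin{equation}\label{cert}
\max_k\,\ip{g_k}{y-x}\ge-\eta GR\quad\text{for all }y\in X.
\end{equation}
\end{theorem}
\begin{proof}
After rescaling we have $G=R=1$. To \emph{examine} a point $x\in X$, start an $(\eta/2)$-run on $X$. At its centroid $y_k$, query
$$w_k=x+\eta(y_k-x)\in X\cap B(x,\eta)$$
and pass the answer $g_k$ to the run. Interrupt the run as soon as $\ip{g_k}{y_k-x}\le-\eta/2$.

Suppose the run ends without interruption, and let $y\in X$. Take $k$ and $y'$ from Proposition \ref{run}. Then
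$$\ip{g_k}{y-x}=\ip{g_k}{y-y'}+\ip{g_k}{y'-y_k}+\ip{g_k}{y_k-x}\ge-\frac\eta2+0-\frac\eta2.$$
So (\ref{cert}) holds, and we stop.

If the run is interrupted at step $k$, then (\ref{minty}) gives
\begin{equation}\label{deep}
\ip{g_k}{x^*-x}=\ip{g_k}{x^*-w_k}+\eta\ip{g_k}{y_k-x}\le-\eta^2/4.
\end{equation}

Now perform an outer $(\eta^2/8)$-run on $X$. Examine each of its centroids $x$, and in case of interruption pass the vector in (\ref{deep}) to the outer run. Suppose every examination is interrupted. Proposition \ref{run} with $y=x^*$ then gives an outer centroid $x$ whose vector $g$ satisfies $\ip{g}{x^*-x}\ge-\eta^2/8$. This contradicts (\ref{deep}). Hence some examination yields (\ref{cert}). The outer run and each inner run have $O(n\log(1/\eta))$ steps.
\end{proof}

\begin{remark}\label{goldstein}
By the minimax theorem, (\ref{cert}) means that some convex combination $\bar g$ of the $g_k$ satisfies $\ip{\bar g}{y-x}\ge-\eta GR$ for all $y\in X$. Thus, for any bounded operator with non-empty values and a Minty point, $VI(T,X)$ is solved approximately with $T(x)$ replaced by $\operatorname{co}T(X\cap B(x,\eta R))$, in the sense of Goldstein \cite{goldstein}. If $T$ is single-valued and $L$-Lipschitz, then $\norm{\bar g-T(x)}\le L\eta R$, and one recovers approximate solutions in the ordinary sense, as in \cite{afsz}.
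\end{remark}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\varepsilon\le1$, and assume that,
\begin{itemize}
\item[(a)] $X\subset\R^n$ is non-empty, compact and convex, $\operatorname{diam}X\le1$ and $X+B(0,\varepsilon)\subseteq D$;
\item[(b)] $\succeq$ is complete and convex on $D$.
\end{itemize}
Then a randomized algorithm finds an $\varepsilon$-maximal element of $X$ with an expected number $O(n^3\log^3(2n/\varepsilon))$ of comparisons. Its output is always correct.
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/4$ and $\tau=\eta^2/12$. Apply Proposition \ref{basic}(b) to $Y=X+B(0,\tau)$, and choose $x^*\in X$ within distance $\tau$ of the resulting point $x^\circ$.

We run the algorithm of Theorem \ref{VI} with $G=R=1$, and answer each query $w$ by Lemma \ref{normal}. If the lemma reports $P(z)=\emptyset$, we output $w$. It is $\varepsilon$-maximal, because nothing is strictly preferred to $z\in B(w,\varepsilon)$. Otherwise we answer with $\hat g$. For a unit vector $g\in\mathcal N_P(z)$ we have
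$$\ip{\hat g}{x^*-w}\le\ip{g}{x^*-w}+\tau\le\ip{g}{x^\circ-z}+3\tau\le\eta^2/4.$$
So (\ref{minty}) holds.

Let $x$ be the point given by Theorem \ref{VI}. Suppose it is not $\varepsilon$-maximal, and let $y\in X$ be as in Definition \ref{def:eps}. By (\ref{cert}), some query $w\in B(x,\eta)$ received an answer with $\ip{\hat g}{y-x}\ge-\eta$. Let $z$ and $g$ correspond to this query. Then $\norm{z-x}\le\eta+\tau\le\varepsilon$, and
$$\ip{g}{y-z}\ge-\eta-\tau-(\eta+\tau)>-\varepsilon.$$
On the other hand, $y+\varepsilon g\in P(z)$ by the choice of $y$. This gives $\ip{g}{y-z}\le-\varepsilon$, a contradiction.

There are $O(n^2\log^2(1/\eta))$ queries, and each costs $O(n\log(2n/\tau))$ comparisons in expectation.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] If the preference is defined only on a convex body $D$, such as a simplex of lotteries in its affine hull, the theorem applies to $X=\{x\,|\,B(x,\varepsilon)\subseteq D\}$ for small $\varepsilon$.
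\item[(ii)] Let $f(a,b)$ be Lipschitz, concave in $a$ and convex in $b$ on a neighbourhood of a compact convex product set. Put $\Phi((a',b'),(a,b))=f(a',b)-f(a,b')$. By Proposition \ref{meaning}(b), the algorithm finds a point with duality gap at most a constant times $\varepsilon$, using only the order of the values of $f$.
\item[(iii)] The strict part of Definition \ref{def:pref}(a) is needed. Otherwise the utility could be the indicator function of a small hidden ball.
\item[(iv)] We do not claim that the exponents are optimal.
\end{itemize}
\end{remark}

\section{Maximization of Incomplete Preferences}
\subsection{Transitive Preferences}
Without completeness, the proofs of Lemma \ref{normal} and Proposition \ref{basic}(b) both break down. Transitivity provides a different mechanism, since the sets $P(x)$ shrink along improvements. We combine it with the reduction of separation to membership due to Lee-Sidford-Vempala \cite{lsv}, and include the short argument which we need.

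\begin{theorem}\label{transitive}
Let $X$ and $\varepsilon$ be as in Theorem \ref{main}. Suppose $\succeq$ is transitive, convex and monotone. Then a randomized algorithm finds an $\varepsilon$-maximal element of $X$ with an expected number $O(n^2\log^2(2n/\varepsilon))$ of comparisons. Its output is always correct.
\end{theorem}
\begin{proof}
For $x\in X$ and $y\in\R^n$, define $\varphi_x(y)=\inf\{t\,|\,y+t\one\in P(x)\}$. The relation $\succ$ is transitive, so $y\in P(x)$ and $y'\gg y$ imply $y'\in P(x)$. It follows that $\varphi_x(x)=0$, that $\varphi_x$ is finite and $1$-Lipschitz for $\norm{\cdot}_\infty$, and that $y+t\one\in P(x)$ for all $t>\varphi_x(y)$. In particular, $\varphi_x\ge0$ outside $P(x)$, and $\varphi_x$ can be evaluated by bisection. It is convex because $P(x)$ is convex.

Put $\alpha=\varepsilon/(3\sqrt n)$. We claim that, given $x,c\in X$, an expected number $O(n\log(2n/\varepsilon))$ of comparisons produces $\hat g$ with
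\begin{equation}\label{subgr}
\varphi_x(y)\ge\varphi_x(c)+\ip{\hat g}{y-c}-\alpha\quad\text{for all }y\in X.
\end{equation}
Let $\rho=\alpha/4$ and $h=\alpha\rho/(32n)$, and draw $z$ uniformly from $c+[0,\rho]^n$. Put
$$q_j^{\pm}=\pm\big(\varphi_x(z\pm he_j)-\varphi_x(z)\big)/h.$$
Every subgradient $g$ of $\varphi_x$ at $z$ satisfies $q^-\le g\le q^+$ and $\norm g_1\le1$. As a function of $z_j$, the quotient $q_j^-$ is a translate of $q_j^+$ by $h$, and $|q_j^+|\le1$. Integration in $z_j$ therefore gives $\mathbb E(q_j^+-q_j^-)\le2h/\rho$. By Markov's inequality, $\norm{q^+-q^-}_1\le\alpha/8$ with probability at least $1/2$.

By bisection, compute $\hat q^\pm$ with $\norm{\hat q^\pm-q^\pm}_1\le\alpha/16$. If $\norm{\hat q^+-\hat q^-}_1\le\alpha/4$, put $\hat g=\hat q^+$. Otherwise draw a new $z$. Each attempt succeeds with probability at least $1/2$, and on success $\norm{\hat g-g}_1\le3\alpha/8+\alpha/16\le\alpha/2$. Since $\varphi_x(y)\ge\varphi_x(c)+\ip{g}{y-c}-2\rho$, we obtain (\ref{subgr}).

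Choose $x_0\in X$ and perform an $\alpha$-run on $X$. At the centroid $c_k$, put $x_k=c_k$ if $c_k\succ x_{k-1}$, and $x_k=x_{k-1}$ otherwise. In both cases $c_k\notin P(x_k)$, so $\varphi_{x_k}(c_k)\ge0$. Pass to the run a vector satisfying (\ref{subgr}) for $x_k$ and $c_k$.

Let $x$ be the last of the points $x_k$. By transitivity, $P(x)\subseteq P(x_k)$, and so $\varphi_x\ge\varphi_{x_k}$ for all $k$. Given $y\in X$, take $k$ and $y'$ from Proposition \ref{run}. Then
$$\varphi_x(y)\ge\varphi_{x_k}(y')-\alpha\ge-2\alpha.$$
Hence the point $y-3\alpha\one\in B(y,\varepsilon)$ is not in $P(x)$, and $x$ is $\varepsilon$-maximal.
\end{proof}

\begin{remark}
Monotonicity cannot simply be omitted here. Hide a closed disc $C$ of radius $2\varepsilon$ uniformly at random in a square. Put $P(x)=\operatorname{int}\operatorname{co}(\{x\}\cup C)$ for $x\notin C$, put $P(x)=\emptyset$ for $x\in C$, and let $U(x)=P(x)\cup\{x\}$. This preference is transitive and convex, and its $\varepsilon$-maximal points lie within $\varepsilon$ of $C$. A comparison of distinct points is positive only if the line through them meets $C$. For a fixed line this has probability $O(\varepsilon)$. So $\Omega(1/\varepsilon)$ comparisons are needed.
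\end{remark}

\subsection{Non-ordered Preferences}
For convex preferences with open graph, maximal elements exist without any order axiom \cite{ss}. We now show that they can be hard to find. The construction hides a ridge in the plane, following the lower bounds for stationary points in \cite{bm,vavasis}.

\begin{theorem}\label{lower}
There are a constant $c>0$ and a compact convex set $X\subset\R^3$ of diameter at most one with the following property, for all sufficiently small $\varepsilon$. Suppose a randomized algorithm finds, with probability at least $1/2$, an $\varepsilon$-maximal element of $X$ for every preference on $\R^3$ such that,
\begin{itemize}
\item[(a)] $\succeq$ is convex, monotone and acyclic;
\item[(b)] $\succ$ has open graph.
\end{itemize}
Then it makes at least $c\,\varepsilon^{-1/14}$ comparisons in the worst case.
\end{theorem}
\begin{proof}
We use $X=\{(a,b,3-a-b)\,|\,(a,b)\in[0,1]^2\}$. Shrinking the whole construction by a factor of three gives diameter at most one. Below, $c_1,c_2,c_3$ are positive absolute constants.

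\emph{The ridge.} Fix an integer $m\ge4$ and put $\sigma=1/(24m)$. Let $h_0=h_1=1/2$, and let $h_2,\dots,h_m$ be independent and uniform on $[1/4,3/4]$. Define
$$\gamma\Big(\frac{k+t}{m}\Big)=h_k+(h_{k+1}-h_k)(3t^2-2t^3)\qquad(0\le k<m,\ 0\le t\le1),$$
and extend $\gamma$ by constants outside $[0,1]$. Then $|\gamma'|\le m$, and $\gamma'$ is $3m^2$-Lipschitz. Put $\chi(r)=\max\{1-r^2,0\}^2$ and
$$u(a,b)=-a-\frac{(b-1/2)^2}{2m}+(1+4a)\chi(r),\qquad r=\frac{b-\gamma(a)}{\sigma}.$$
Multiply $u$ by a fixed smooth function with compact support which equals one near $[0,1]^2$, and keep the name $u$. Then $\nabla u$ is bounded by $L$ and $L$-Lipschitz, for some $L=O(m^4)$, $L\ge1$, which does not depend on the $h_k$.

\emph{The preference.} For $x,y\in\R^3$, let $p,q\in\R^2$ consist of their first two coordinates. Put $\omega(v)=\sqrt{1+\norm v^2}-1$ and
$$\Phi(y,x)=8L\ip{\one}{y-x}+\ip{\nabla u(p)}{q-p}-6L\,\omega(q-p).$$
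Define $y\succeq x$ if $y=x$ or $\Phi(y,x)>0$. Since $3\omega(v)\ge\min\{\norm v,\norm v^2\}$, we have
$$\Phi(y,x)\le\big(8L\ip{\one}{y}+u(q)\big)-\big(8L\ip{\one}{x}+u(p)\big).$$
Hence the preference is acyclic, and $P(x)=\{y\,|\,\Phi(y,x)>0\}$ has open graph. It is convex, since $\Phi(\cdot,x)$ is concave and vanishes at $x$. It is monotone, since $\Phi(y,x)\ge8L\ip{\one}{y-x}-7L\norm{q-p}>0$ for $y\gg x$.

\emph{Location of the solutions.} Let $Z$ be the set where $a>1-1/m$ and $|r|<1$. We claim that every $p=(a,b)\in[0,1]^2\setminus Z$ admits $q\in[0,1]^2$ with
\begin{equation}\label{gain}
\ip{\nabla u(p)}{q-p}\ge c_1m^{-3},
\end{equation}
where $c_1\le1$. For $d=(1,\gamma'(a))$, direct calculation gives
$$\big|\ip{\nabla u(p)}{d}+1-4\chi(r)\big|\le\frac12,\qquad\partial_bu(p)=-\frac{b-1/2}{m}+\frac{(1+4a)\chi'(r)}{\sigma}.$$
Note that $b\in[1/8,7/8]$ whenever $|r|<1$. There are five cases.
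\begin{itemize}
\item If $|r|\le1/2$, then $a\le1-1/m$ and $\ip{\nabla u(p)}{d}\ge3/4$. Take $q=p+d/(8m)$.
\item If $1/2<|r|<9/10$, then $|\chi'(r)|\ge1/3$ and $|\partial_bu(p)|\ge1$. Take $q=p\pm(0,1/8)$, with the sign of $\partial_bu(p)$.
\item If $9/10\le|r|<1$ and $a\ge1/m$, then $\ip{\nabla u(p)}{d}\le-1/4$. Take $q=p-d/(8m)$.
\item If $|r|\ge1$ and $a\ge1/m$, then $\partial_au(p)=-1$. Take $q=p-(1/m,0)$.
\item If $|r|\ge9/10$ and $a<1/m$, then $\gamma(a)=1/2$, and neither term of $\partial_bu(p)$ has the sign of $b-1/2$. Take $q=(a,1/2)$. The left side of (\ref{gain}) is at least $(9\sigma/10)^2/m$.
\end{itemize}
This proves the claim.

Let $x,y\in X$ lie over $p$ and $p+t(q-p)$, where $t=c_1m^{-3}/(12L)$. Since $\omega(v)\le\norm v^2/2$, we get
$$\Phi(y,x)\ge tc_1m^{-3}-6Lt^2\ge c_2m^{-10}.$$
The function $\Phi$ is $O(L)$-Lipschitz on $(X+B(0,1))^2$. So for $\varepsilon\le c_3m^{-14}$, every $\varepsilon$-maximal point lies over $Z$.

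\emph{Counting comparisons.} Fix a deterministic algorithm which makes at most $m-3$ comparisons. The answer to ``is $y\succeq x$?'' depends on the random heights only through $\nabla u(p)$. List these points $p$ in order, followed by the projection of the output. Call the $t$-th point \emph{lucky} if $a>(t+1)/m$ and $|r|<1$.

If the $t$-th point is not lucky, there are two possibilities. Either $a\le(t+1)/m$, and $\nabla u(p)$ is determined by $h_0,\dots,h_{t+1}$. Or $a>(t+1)/m$, and $\nabla u(p)$ is computed with $\chi=0$. Hence, as long as no earlier point is lucky, the $t$-th point equals a fixed function of $h_0,\dots,h_t$.

For a fixed $a>(t+1)/m$, the value $\gamma(a)$ is a convex combination of at most two of the heights $h_{t+1},\dots,h_m$. One weight is at least $1/2$, so $\gamma(a)$ has density at most $4$. Therefore the $t$-th point is the first lucky one with probability at most $8\sigma$. A lucky point occurs with probability at most $8\sigma m=1/3$. A correct output lies over $Z$ and has index $t\le m-2$, so it is lucky.

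By averaging, every randomized algorithm with at most $m-3$ comparisons succeeds with probability at most $1/3$ on some instance. It remains to take $m=\lfloor(c_3/\varepsilon)^{1/14}\rfloor$.
\end{proof}

\section{Applications}
We return to the two models considered in \cite{sv}.

\subsection{Jointly Convex Games}
Let $\mathcal X\subset\prod_{i=1}^N\R^{n_i}$ be a non-empty compact convex set of diameter at most one. Following Rosen \cite{rosen}, put $K_i(x)=\{y_i\,|\,(x_{-i},y_i)\in\mathcal X\}$. For each $x_{-i}$, player $i$ has a preference on $\R^{n_i}$. We call $x\in\mathcal X$ an \emph{$\varepsilon$-equilibrium} if each $x_i$ is $\varepsilon$-maximal in $K_i(x)$ for this preference.

\begin{corollary}
Assume that the preference of each player $i$,
\begin{itemize}
\item[(a)] is convex and depends on $x_{-i}$ only through $x_1,\dots,x_{i-1}$;
\item[(b)] is known to be complete, or is known to be transitive and monotone.
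\end{itemize}
Then, for $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be found with an expected number $O(\sum_in_i^3\log^3(2n_i/\varepsilon))$ of comparisons.
\end{corollary}
\begin{proof}
Suppose $x_1,\dots,x_{i-1}$ have been chosen. Let $Y_i$ be the set of $y_i$ for which $(x_1,\dots,x_{i-1},y_i)$ extends to a point of $\mathcal X$. It is non-empty, compact and convex. Choose an $\varepsilon$-maximal $x_i\in Y_i$ by Theorem \ref{main} or Theorem \ref{transitive}. At the end we have $x\in\mathcal X$ and $x_i\in K_i(x)\subseteq Y_i$ for all $i$.
\end{proof}

Some restriction on inter-dependence is necessary. Two players with utilities $-\norm{x_1-x_2}^2$ and $-\norm{x_2-f(x_1)}^2$ encode the Brouwer fixed point problem for $f$, whose query complexity is exponential \cite{hpv}.

\subsection{Economies under Uncertainty}
Consider $I$ consumers and $H$ state-contingent commodities, and put $n=IH$. The total endowment is $\one\in\R^H$. Consumer $i$ owns $\theta_i\one$, where $\theta_i>0$ and $\sum_i\theta_i=1$. Prices lie in the unit simplex $\Delta$, so his wealth is $\theta_i$. His preference $\succeq_i$ is defined on the open orthant $D=\R^H_{++}$ and concerns only his own bundle. It is \emph{homothetic} if $y\succeq_ix$ implies $ty\succeq_itx$ for all $t>0$.

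For example, take one commodity in each of several states, with probabilities $\pi_s>0$. The preference
$$y\succeq x\iff\sum_s\pi_s\Big(\sqrt{y_s/x_s}-\sqrt{x_s/y_s}\Big)\ge0$$
is of the regret type \cite{ls}. It is complete, convex, monotone and homothetic. With three equally likely states, it has the cycle
$$(1,4,16)\succ(4,16,1)\succ(16,1,4)\succ(1,4,16).$$

\begin{definition}
Bundles $a_1,\dots,a_I\in D$ with $\sum_ia_i=\one$ and a price $p\in\Delta$ form an $\varepsilon$-competitive equilibrium if for each $i$,
\begin{itemize}
\item[(a)] $|\ip{p}{a_i}-\theta_i|\le\varepsilon$;
\item[(b)] $\ip{p}{y}\ge(1-\varepsilon)\theta_i$ whenever $y\succeq_iz$ for all $z\in D\cap B(a_i,\varepsilon)$.
\end{itemize}
\end{definition}

For concave homogeneous utilities, equilibria of such economies solve Eisenberg's convex program \cite{eisenberg}. Aggregation with fixed income shares has also been studied without transitivity \cite{shafer77}. The next result shows that neither utilities nor transitivity are needed for efficient computation.

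\begin{theorem}
Assume that each $\succeq_i$ is complete, convex, monotone and homothetic. Then, for $0<\varepsilon\le1$, an $\varepsilon$-competitive equilibrium can be found with an expected number $O(n^3\log^3(2n/\varepsilon))$ of comparisons.
\end{theorem}
\begin{proof}
Let $z\in D$, and let $g$ be a unit vector in $\mathcal N_{P_i}(z)$. By monotonicity, $P_i(z)\ne\emptyset$ and $g\le0$. We normalize $g$ by wealth, and call $q=\theta_ig/\ip{g}{z}\ge0$ a \emph{supporting price} at $z$. By Proposition \ref{basic}(a),
\begin{equation}\label{support}
\ip{q}{z}=\theta_i,\qquad y\succeq_iz\ \Longrightarrow\ \ip{q}{y}\ge\theta_i.
\end{equation}

Let $q'$ be a supporting price at $z'$. We claim that $\ip{q}{z'}\ip{q'}{z}\ge\theta_i^2$. Otherwise there is $t$ with $\ip{q}{z'}/\theta_i<t<\theta_i/\ip{q'}{z}$. By (\ref{support}), the relation $z'/t\succeq_iz$ fails. Completeness and homotheticity then give $tz\succeq_iz'$, which contradicts (\ref{support}) at $z'$. The claim implies
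\begin{equation}\label{monot}
\ip{q-q'}{z-z'}=2\theta_i-\ip{q}{z'}-\ip{q'}{z}\le0.
\end{equation}

Put $\kappa=\varepsilon/(8I)$, $R=\sqrt n$, $G=3/\kappa$, $\eta=\kappa^2/(4R)$ and
$$X=\Big\{a\in\R^n\,\Big|\,\sum_ia_i=\one,\ a_i\ge\kappa\one\text{ for all }i\Big\}.$$
Let $\tau=(\varepsilon/2n)^C$, where $C$ is a sufficiently large absolute constant, and let $Y=X+\prod_iB(0,\tau)$. Points of $Y$ have coordinates in $[\kappa/2,2]$. Hence a vector $q=(q_i)_i$ of supporting prices at $z\in Y$ satisfies $\norm{q_i}\le2\theta_i/\kappa$.

By (\ref{monot}), the pairs $(z,-q)$ form a monotone subset of $Y\times\R^n$. Every monotone set over a compact convex set has a Minty point, by the Debrunner-Flor lemma \cite{df}. So there is $a^\circ\in Y$ with $\ip{q}{a^\circ-z}\ge0$ for all these pairs. Choose $a^*\in X$ within distance $\sqrt I\tau$ of $a^\circ$.

Given $w\in X$, apply Lemma \ref{normal} to each consumer at $w_i$, and normalize the vectors $\hat g$ by wealth. This gives $z\in Y$ and an estimate $\hat q$ of a vector $q$ of supporting prices at $z$. We have $\norm{\hat q-q}\le\beta$ for a known $\beta=O(\sqrt n\,\tau/\kappa^2)$. For large $C$,
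$$\tau\le\frac{\kappa^2}{4},\qquad4n\beta\le\kappa,\qquad\ip{-\hat q}{a^*-w}\le\frac{4\sqrt I\tau}{\kappa}+\beta R\le\frac{\eta^2GR}{4}.$$
So Theorem \ref{VI} applies with the answers $-\hat q$. It uses the stated number of comparisons.

By Remark \ref{goldstein}, we obtain $a\in X$, points $z^k$ with $\norm{z_i^k-a_i}\le\eta R+\tau\le\kappa^2/2$, and a convex combination $\tilde q$ of the estimates at these points such that $\ip{\tilde q}{y-a}\le3\kappa/4$ on $X$. Let $\bar q$ be the same combination of the true supporting prices. Then $\norm{\bar q-\tilde q}\le\beta$, and by (\ref{support}),
$$|\ip{\bar q_i}{a_i}-\theta_i|\le\kappa\theta_i,\qquad\ip{\bar q}{y}\le\ip{\bar q}{a}+\kappa\le1+2\kappa\quad\text{for all }y\in X.$$
Choose $y\in X$ which gives the spare amount $1-I\kappa$ of each commodity $h$ to a consumer with the largest $\bar q_{ih}$. This shows that
$$\sum_h\max_i\bar q_{ih}\le\frac{1+2\kappa}{1-I\kappa}\le1+4I\kappa.$$

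Define $\tilde p_h=\beta+\max_i\tilde q_{ih}$ and $p=\tilde p/\norm{\tilde p}_1$. Then $\tilde p\ge\bar q_i$ for every $i$, and $\norm{\tilde p}_1\le1+5I\kappa$. Therefore
$$\ip{p}{a_i}\ge\frac{(1-\kappa)\theta_i}{1+5I\kappa}\ge(1-\varepsilon)\theta_i.$$
The numbers $\ip{p}{a_i}$ sum to one, so (a) follows. If $y$ is as in (b), then $y\succeq_iz_i^k$ for all $k$. Hence $\ip{\bar q_i}{y}\ge\theta_i$ by (\ref{support}), and $\ip{p}{y}\ge\theta_i/(1+5I\kappa)\ge(1-\varepsilon)\theta_i$.
\end{proof}

\end{document}
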